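# Reading the Spectrum of a Covariance Matrix from a Random Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Rao locate the centers of a mixture of $T$ product distributions by splitting the coordinates at random and taking the singular value decomposition of the covariances between the two halves. Their analysis needs a spreading condition. We ask what these singular values measure when nothing is assumed.

We show that every symmetric matrix $M$ has a diagonal matrix $D$ with the following property. For all $k$ at once, the $k$-th singular value across a random split is at most that of $M-D$, and at least a constant times that of $M-D$ with $O(k)$ coordinates deleted. The constants are absolute. A related theorem compares the canonical correlations of a random split with the eigenvalues of the best rescaling of the covariance matrix.

For mixtures, the factor between the two spectra is asymptotically $1/2$. Moreover, the subspace of Chaudhuri and Rao spans the centers of every mixture, up to sampling error and $O(T)$ coordinates, which matches their Hadamard example. The main tool here is that a random half of any set of vectors in $\mathbf R^p$ spectrally dominates all but $O(p)$ of the rest. Earlier methods give $O(p\log p)$.

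## 1 Introduction

The covariance matrix of a mixture of product distributions is a sum of two parts. One has low rank and describes the centers. The other is diagonal and describes the noise. Chaudhuri and Rao [CR08] remove the noise by dividing the coordinates into random halves $\mathcal F$ and $\mathcal G$, and keeping only the block with rows in $\mathcal F$ and columns in $\mathcal G$.

This block avoids the diagonal, but it also omits half of the correlated pairs. The analysis in [CR08] controls the loss by assuming that the centers differ along $\Theta(T\log\Lambda)$ coordinates, where $\Lambda$ depends on the weights, the distances and the dimension. It does not say what happens on other mixtures, or on data that does not come from a mixture.

In this paper we ask what the block sees in general. If it has few large singular values, must the whole matrix be nearly diagonal plus low rank? And how much can the block miss?

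We show that the first answer is yes, and that, up to a constant factor, whatever is missed is confined to a few coordinates. Thus concentration on few coordinates, which the spreading condition was designed to exclude, is the only way for a random split to fail. For the $k$-th singular value, $O(k)$ coordinates suffice, regardless of the dimension, the condition number and the mixing weights.

The proof has two parts. The first treats matrices of low rank. The usual argument fixes the exceptional coordinates in advance and applies a matrix Chernoff bound, which necessarily costs a logarithm. We choose them after seeing the split, by convex duality.

The second part reduces an arbitrary matrix to one of low rank. Averaging over splits does not do this directly, because an average of large low-rank matrices can have many large singular values. We first replace the matrix by a unitary one, its Cayley transform, on which averaging is harmless. Each coordinate is shifted and scaled beforehand, by minimizing a determinant, so that the transform retains the information we need.

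### Related Work

Random partitions of the coordinates are also used by Anandkumar, Hsu and Kakade [AHK12], under an incoherence assumption. Incoherence likewise underlies methods that fill in the missing diagonal [SCPW12, JO14, ZCW22]. Without it, Musco, Musco and Woodruff [MMW21] approximate a matrix by a diagonal plus a low-rank matrix with additive error. Tunçel, Vavasis and Xu [TVX22] show that minimizing the rank exactly, under a semidefiniteness constraint, is NP-hard. None of these works describes the spectrum of a split of a general matrix.

Three kinds of results are closer to ours.

* Decoupling, as in Bourgain and Tzafriri [BT87], compares a matrix with zero diagonal to a random off-diagonal block. It rests on convexity, so it controls norms and not individual singular values.
* For exact rank and the worst split, there is a classical argument going back to Albert [Alb44]. A largest nonsingular $r\times r$ submatrix with disjoint row and column sets determines a rank-$r$ completion outside $2r$ coordinates. Kazhdan and Polishchuk [KP21] treat exact rank for general group actions.
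* Johnson and Parrott [JP72] show that an operator commuting with all diagonal operators modulo compact ones is diagonal plus compact.

Theorem 1 is a quantitative statement of this type for each singular value, and it uses one random split.

The closest result to our sampling lemma is due to Cohen et al. [CLM+15]. Their reweighting theorem, with a matrix Chernoff bound, shows that a random half of a set of vectors in $\mathbf R^p$ dominates all but $O(p\log(p/\delta))$ of them with probability $1-\delta$. We obtain $O(p+\log(1/\delta))$. This is the order familiar for linear span from the sampling lemma of Karger, Klein and Tarjan [KKT95].

We borrow the leave-one-out bound on leverage scores from [CLM+15], Gaussian change of measure from [AC11, Oli16], and the use of duality to select points for deletion from [DKP20]. Our determinant minimization is in the spirit of Forster's scaling [For02].

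### Discussion

**The Number of Deleted Coordinates.** Let $M$ be the adjacency matrix of a matching with $2k-1$ edges. With probability $1/2$ the split cuts fewer than $k$ edges, and the block has rank below $k$. Whatever the diagonal, each intact edge contributes at least one to the rank of $M-D$. Hence $k$ coordinates must be deleted to bring this rank below $k$. A matching with $\ell$ edges is missed entirely with probability $2^{-\ell}$, so a term $\log(1/\delta)$ is needed too.

For mixtures, the Hadamard example of [CR08] has centers that vary, without any pairwise correlation, on $T-1$ coordinates. All of these must be deleted.

**Dependence on the Split.** Take $s=\lfloor\frac12\log_2p\rfloor$ copies of each of $p$ basis vectors. A fixed set of at most $ps/2$ vectors fails to contain at least $p/2$ of these classes. With probability tending to one, one such class lies wholly in $\mathcal G$, and is then not dominated by $\mathcal F$. So the logarithm in [CLM+15] cannot be removed if the exceptional set is fixed in advance.

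**The Choice of Diagonal.** Setting the diagonal of $M$ to zero does not work. If $M$ is the all-ones matrix, every split has rank at most one, while every principal submatrix of $M-I$ of order at least two is nonsingular.

## 2 A Summary of Our Results

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $\|X\|$ for the operator norm.

**Singular Values.** We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$, continued by zeros, and $N(X,a)$ for the number that exceed $a$. The matrix $X_{-B}$ is obtained by deleting the rows and columns in $B$. The space $\mathbf R^B$ consists of the vectors supported on $B$.

**Splits.** A random split places each coordinate independently in $\mathcal F$ or $\mathcal G$ with equal probability. The block of $M$ with rows $\mathcal F$ and columns $\mathcal G$ is $M_{\mathcal{FG}}$. The *canonical correlations* $\rho_1\ge\rho_2\ge\cdots$ of a positive definite $\Sigma$ are the singular values of $\Sigma_{\mathcal{FF}}^{-1/2}\Sigma_{\mathcal{FG}}\Sigma_{\mathcal{GG}}^{-1/2}$.

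**Mixtures.** Consider a mixture of $T$ product distributions with finite variances, weights $w_i>0$, centers $\mu_i$, mean $\bar\mu$ and covariance matrix $\Sigma$. Put
$$L=\sum_i w_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^{\mathsf T}.$$
Then $\Sigma-L$ is diagonal, so $\Sigma_{\mathcal{FG}}=L_{\mathcal{FG}}$.

**A Formal Statement of the Results.**

**Theorem 1 (Spectrum of a split)** *For every real symmetric matrix $M$ there is a diagonal matrix $D$ with the following properties.*

1. *Let $0<\delta\le1/2$. With probability at least $1-\delta$ over the split, there are sets $B_1\subseteq B_2\subseteq\cdots$ with $|B_k|\le C(k+\log\frac1\delta)$ such that, for all $k\ge1$,*
$$\frac1C\,s_k\big((M-D)_{-B_k}\big)\ \le\ s_k(M_{\mathcal{FG}})\ \le\ s_k(M-D).$$
2. *For all $a>0$, $\ N(M-D,768a)\le384\,\mathbf E\,N(M_{\mathcal{FG}},a)$.*

The upper bound in the first part holds for every diagonal matrix, since $M_{\mathcal{FG}}$ is a submatrix of $M-D$. Restoring $B_k$ is a change of rank at most $2|B_k|$, and therefore
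$$s_{k+2|B_k|}(M-D)\ \le\ C\,s_k(M_{\mathcal{FG}})\ \le\ C\inf_{D'\text{ diagonal}}s_k(M-D').$$
So one singular value decomposition estimates the entire optimal trade-off between the number of factors and the residual. No diagonal has to be found.

Integrating the second part against $qa^{q-1}da$ gives, for every $q>0$,
$$\mathbf E\sum_k s_k(M_{\mathcal{FG}})^q\ \le\ \sum_k s_k(M-D)^q\ \le\ 384\cdot768^q\ \mathbf E\sum_k s_k(M_{\mathcal{FG}})^q.$$
This extends decoupling to the nonconvex range $q<1$.

**Theorem 2 (Spanning centers without spreading)** *Consider any mixture of $T$ product distributions with finite variances. Let $0<\eta\le1$ and $0<\delta\le1/2$. With probability at least $1-\delta$ over the split, there is a set $B$ of at most $C\eta^{-4}(T+\log\frac1\delta)$ coordinates with the following properties.*

1. *For all $k\ge1$,*
$$\frac{s_k(L_{-B})}{2+\eta}\ \le\ s_k(\Sigma_{\mathcal{FG}})\ \le\ \frac{s_k(L)}2.$$
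2. *If the algorithm of Section 3 estimates $\Sigma_{\mathcal{FG}}$ to within $\epsilon$ in operator norm, then its output $\mathcal K$ satisfies, for every $i$,*
$$\operatorname{dist}\big(\mu_i-\bar\mu,\ \mathcal K+\mathbf R^B\big)^2\le\frac{6\epsilon}{w_i}.$$

**Theorem 3 (Canonical correlations)** *For every positive definite $\Sigma$ there is a positive diagonal matrix $D$ such that $X=\log(D^{-1/2}\Sigma D^{-1/2})$ satisfies, for all $a>0$,*
$$\frac1C\,N(X,Ca)\ \le\ \mathbf E\,\#\{k:\operatorname{artanh}\rho_k>a\}\ \le\ N(X,a).$$
*The upper bound holds for every positive diagonal $D$.*

**A Note on the Exceptional Coordinates.** The algorithm does not find $B$, and the Hadamard example shows that pairwise correlations cannot reveal it. Our conclusion also differs in form from that of [CR08], which bounds the distances between centers after projection onto $\mathcal K$. We do not claim a new separation bound for clustering.

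## 3 Algorithm CORR-SUBSPACE

Theorem 2 concerns the following version of the algorithm in [CR08].

**Step 1: Split.** Draw a random split $(\mathcal F,\mathcal G)$.

**Step 2: Estimate.** Form the matrix $\widehat\Sigma_{\mathcal{FG}}$ of sample covariances between the two sides.

**Step 3: Decompose.** Find its $T$ leading left and right singular vectors, or all of them if there are fewer.

**Step 4: Output.** Extend these vectors by zeros to $\mathbf R^n$, and return their span $\mathcal K$.

We have made two changes. There is no threshold on the singular values, and the halves need not have exactly equal size. For even $n$ they have equal size with probability at least $1/(n+1)$. Our high-probability statements therefore hold for exactly balanced splits with $\log(n/\delta)$ in place of $\log(1/\delta)$.

## 4 Analysis of a Random Split

**Notation.** Let $S$ be the diagonal matrix with entries $+1$ on $\mathcal F$ and $-1$ on $\mathcal G$. Then $\mathbf E[SXS]$ is the diagonal part of $X$. For symmetric $M$, the nonzero eigenvalues of $M-SMS$ are the nonzero numbers $\pm2s_k(M_{\mathcal{FG}})$.

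We use Weyl's inequalities in the form
$$N(X+Y,a+b)\le N(X,a)+N(Y,b),\qquad N(XY,ab)\le N(X,a)+N(Y,b).$$
We also use the Hanson–Wright inequality [RV13]: for a real matrix $K$ and a vector $\sigma$ of independent uniform signs,
$$\Pr\big[\,|\sigma^{\mathsf T}K\sigma-\operatorname{tr}K|>t\,\big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|K\|_F^2},\frac t{\|K\|}\Big\}\Big).$$

**Proof Structure.** Section 4.1 treats matrices of low rank. Section 4.2 constructs the diagonal matrix, allowing a constant-factor loss in the index $k$. Section 4.3 combines the two to remove this loss, and proves Theorems 1 and 2. Section 4.4 proves Theorem 3.

### 4.1 Matrices of Low Rank

For vectors $v_1,\dots,v_n\in\mathbf R^p$ and a set $J$ of indices, write $\Gamma(J)=\sum_{f\in J}v_fv_f^{\mathsf T}$. The main lemma of this section makes no assumption on the vectors.

**Lemma 4** *Let $0<\eta\le1$ and $u>0$. With probability at least $1-2e^{-u}$ over the split, there is a set $B$ with $|B|\le C\eta^{-4}(p+u)$ such that*
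$$\Gamma(\mathcal G\setminus B)\preceq(1+\eta)\,\Gamma(\mathcal F).$$

**Proof:** Put $\gamma=\eta/10$ and fix $\zeta>0$. Place each element of $\mathcal F$ independently in $\mathcal F_1$ with probability $\gamma$, and in $\mathcal F_2$ otherwise. Define
$$Q=\gamma^{-1}\big(\Gamma(\mathcal F_1)+\zeta I\big)^{-1},\qquad t=\sum_{f\in\mathcal F_2}\min(1,v_f^{\mathsf T}Qv_f).$$

*Step 1: a bound on $t$ for every split.* Condition on $\mathcal F$. For $f\in\mathcal F$, let $\ell_f=v_f^{\mathsf T}(\Gamma(\mathcal F_1\setminus\{f\})+\zeta I)^{-1}v_f$. This does not depend on where $f$ is placed. By the Sherman–Morrison formula,
$$\sum_{f\in\mathcal F_1}\frac{\ell_f}{1+\ell_f}=\operatorname{tr}\big[\Gamma(\mathcal F_1)(\Gamma(\mathcal F_1)+\zeta I)^{-1}\big]\le p.$$
Since $\min(1,\ell)\le2\ell/(1+\ell)$, the conditional expectations satisfy
$$\mathbf E\,t\le\frac1\gamma\,\mathbf E\sum_{f\in\mathcal F_2}\min(1,\ell_f)=\frac{1-\gamma}{\gamma^2}\,\mathbf E\sum_{f\in\mathcal F_1}\min(1,\ell_f)\le\frac{2p}{\gamma^2}.$$
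Thus, given any split, $t\le4p/\gamma^2$ with probability at least $1/2$.

*Step 2: a change of measure.* Let $\phi_f(\theta)=\min(1,\langle v_f,\theta\rangle^2)$, and put
$$g(\theta)=(1-3\gamma)\sum_{f\in\mathcal G}\phi_f(\theta)-\sum_{f\in\mathcal F_2}\phi_f(\theta),\qquad Z=\mathbf E_{\theta\sim\mathcal N(0,Q)}\,e^{\gamma g(\theta)}.$$
Now condition only on $\mathcal F_1$, which fixes $Q$. The remaining indices lie independently in $\mathcal G$ or $\mathcal F_2$, with odds $1:(1-\gamma)$. For $\phi\in[0,1]$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$e^{\gamma(1-3\gamma)\phi}+(1-\gamma)e^{-\gamma\phi}\le2-\gamma.$$
Hence $\mathbf EZ\le1$ and $\Pr[Z>e^u]\le e^{-u}$.

Suppose that $Z\le e^u$ and $t\le4p/\gamma^2$. For any $Y\succeq0$, the relative entropy of $\mathcal N(0,Q+Y)$ with respect to $\mathcal N(0,Q)$ is
$$\tfrac12\big(\operatorname{tr}Q^{-1}Y-\log\det(I+Q^{-1}Y)\big)\le\tfrac12\operatorname{tr}Q^{-1}Y.$$
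The variational inequality $\mathbf E_{\pi'}h\le\log\mathbf E_\pi e^h+\mathrm{KL}(\pi'\|\pi)$ therefore yields
$$\mathbf E_{\theta\sim\mathcal N(0,Q+Y)}\,g(\theta)\le u/\gamma+\tfrac12\operatorname{tr}\big[(\Gamma(\mathcal F_1)+\zeta I)Y\big].$$

Write $y_f=v_f^{\mathsf T}Yv_f$, and let $\psi(s)=\mathbf E\min(1,s\omega^2)$ for a standard normal $\omega$. The mean of $\phi_f$ under $\mathcal N(0,Q+Y)$ is $\psi(v_f^{\mathsf T}Qv_f+y_f)$. The function $\psi$ is increasing. It satisfies $s-s^2\le\psi(s)\le\min(1,s)$, where the lower bound follows from $\min(1,x)\ge x-x^2/4$. So the mean of $\phi_f$ lies between $(1-\gamma)\min(\gamma,y_f)$ and $\min(1,v_f^{\mathsf T}Qv_f)+y_f$. We conclude that, for all $Y\succeq0$,
$$(1-4\gamma)\sum_{f\in\mathcal G}\min(\gamma,y_f)\ \le\ \frac{4p}{\gamma^2}+\frac u\gamma+\operatorname{tr}\big[(\Gamma(\mathcal F)+\zeta I)Y\big].\tag{1}$$

*Step 3: duality.* Let $b$ be the least integer with $(1-4\gamma)\gamma b\ge4p/\gamma^2+u/\gamma$. We claim that (1) implies the existence of $x\in[0,1]^{\mathcal G}$ with $\sum_fx_f\le b$ and
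$$(1-4\gamma)\sum_{f\in\mathcal G}(1-x_f)v_fv_f^{\mathsf T}\preceq\Gamma(\mathcal F)+\zeta I.$$
Suppose not. As $x$ varies, the right side minus the left ranges over a compact convex set that misses the positive semidefinite cone. Separating the two gives $Y\succeq0$ such that, for every admissible $x$,
$$(1-4\gamma)\sum_{f\in\mathcal G}(1-x_f)y_f>\operatorname{tr}\big[(\Gamma(\mathcal F)+\zeta I)Y\big].$$
In particular, more than $b$ of the $y_f$ with $f\in\mathcal G$ are positive. Scale $Y$ so that the $(b+1)$-st largest equals $\gamma$, and let $x$ indicate the $b$ largest. Then $\sum_{\mathcal G}\min(\gamma,y_f)=\gamma b+\sum_{\mathcal G}(1-x_f)y_f$, which contradicts (1).

Given $x$ as in the claim, the set $B=\{f:x_f>\gamma\}$ satisfies
$$|B|\le b/\gamma,\qquad(1-5\gamma)\,\Gamma(\mathcal G\setminus B)\preceq\Gamma(\mathcal F)+\zeta I.\tag{2}$$

*Step 4: the probability.* Let $\mathcal E_\zeta$ be the event that no set satisfies (2). It depends only on the split. If it occurs and $t\le4p/\gamma^2$, then $Z>e^u$. By Step 1, $\frac12\Pr[\mathcal E_\zeta]\le e^{-u}$.

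These events increase as $\zeta\downarrow0$, so their union has probability at most $2e^{-u}$. Outside the union, one of the finitely many sets $B$ satisfies (2) for arbitrarily small $\zeta$, and hence for $\zeta=0$. Finally, $(1-5\gamma)^{-1}\le1+\eta$ and $b/\gamma\le C\eta^{-4}(p+u)$. □

**Lemma 5** *Let $V$ be the $n\times p$ matrix with rows $v_f^{\mathsf T}$, and let $\eta,u$ be as in Lemma 4. With probability at least $1-4e^{-u}$, there is a set $B$ with $|B|\le C\eta^{-4}(p+u)$ such that*
$$\Gamma(\mathcal G\setminus B)\preceq(1+\eta)\Gamma(\mathcal F),\qquad\Gamma(\mathcal F\setminus B)\preceq(1+\eta)\Gamma(\mathcal G).\tag{3}$$
*In that case, every matrix $X=V\Theta V^{\mathsf T}$ satisfies $s_k(X_{-B})\le(2+\eta)s_k(X_{\mathcal{FG}})$ for all $k$.*

**Proof:** Apply Lemma 4 to each side, and take the union of the two sets. Let $V_J$ consist of the rows in $J$, and let $\bar B$ be the complement of $B$. By (3), $\|V_{\bar B}y\|^2\le(2+\eta)\|V_{\mathcal F}y\|^2$ for all $y$. Hence $V_{\bar B}=PV_{\mathcal F}$ for a matrix $P$ with $\|P\|^2\le2+\eta$. Similarly $V_{\bar B}=P'V_{\mathcal G}$ with $\|P'\|^2\le2+\eta$. Therefore $X_{-B}=PX_{\mathcal{FG}}P'^{\mathsf T}$. □

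### 4.2 Working with Arbitrary Matrices

Fix a real symmetric $M$, and define
$$\operatorname{opt}(a)=\min_{D\text{ diagonal}}N(M-D,a).$$
The goal of this section is Lemma 8, which bounds $\operatorname{opt}$ in terms of a random split, and Lemma 9, which makes one diagonal serve for all $a$.

Let $\mathrm i=\sqrt{-1}$. Given real diagonal matrices $D=\operatorname{diag}(d_f)$ and $H=\operatorname{diag}(h_f)\succ0$, put
$$A=H^{-1/2}(M-D)H^{-1/2},\qquad R=(A-\mathrm iI)^{-1},\qquad U=I+2\mathrm iR.$$
Then $\|R\|\le1$, and $U=(A+\mathrm iI)(A-\mathrm iI)^{-1}$ is unitary.

**Lemma 6** *For every $\tau>0$, there are $D$ and $H$ such that $h_f\ge2\tau$ and $U_{ff}=-\tau/(h_f-\tau)$ for all $f$.*

**Proof:** On the domain $d\in\mathbf R^n$, $h\in(\tau,\infty)^n$, consider
$$\Psi=\log|\det(M-D-\mathrm iH)|^2-\sum_f\log(h_f-\tau)=\log\det(I+A^2)+\sum_f\log\frac{h_f^2}{h_f-\tau}.$$
The ratio $h^2/(h-\tau)$ is at least $4\tau$, and tends to infinity at both ends of $(\tau,\infty)$. On a sublevel set of $\Psi$, therefore, $h$ stays in a compact subset of its domain. The matrix $A$ is bounded there, and hence so is $d$. Thus $\Psi$ attains its minimum.

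We have $(M-D-\mathrm iH)^{-1}=H^{-1/2}RH^{-1/2}$. At the minimum,
$$0=\frac{\partial\Psi}{\partial d_f}=-\frac{2\operatorname{Re}R_{ff}}{h_f},\qquad0=\frac{\partial\Psi}{\partial h_f}=\frac{2\operatorname{Im}R_{ff}}{h_f}-\frac1{h_f-\tau}.$$
So $U_{ff}=1-h_f/(h_f-\tau)=-\tau/(h_f-\tau)$. Since $|U_{ff}|\le1$, this forces $h_f\ge2\tau$. □

Fix such $D$ and $H$. Let $\Delta$ be the diagonal part of $U$, and put $m=N(U-\Delta,1/2)$.

**Lemma 7** $N(M-D,12\tau)\le3m$.

**Proof:** A subspace on which $\|(U-\Delta)x\|>\frac12\|x\|$ for all $x\ne0$ has dimension at most $m$. We exhibit two such subspaces.

Let $J=\{f:h_f>3\tau\}$. For $f\in J$ we have $|U_{ff}|<1/2$. As $U$ is unitary, the vectors supported on $J$ form one such subspace. Hence $|J|\le m$.

Next, let $x\ne0$ lie in the span of the eigenvectors of $A$ whose eigenvalues exceed $4$ in absolute value. Then $\|(U-I)x\|=2\|Rx\|<\frac12\|x\|$. The entries of $\Delta$ are negative, so $\|(I-\Delta)x\|\ge\|x\|$. This span is therefore a second such subspace, and $N(A,4)\le m$.

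Since $(M-D)_{-J}=H_{-J}^{1/2}A_{-J}H_{-J}^{1/2}$ and $\|H_{-J}\|\le3\tau$, this submatrix has at most $m$ singular values above $12\tau$. Restoring the rows and columns in $J$ is a change of rank at most $2m$. □

**Lemma 8** *Let $a>0$ and $\kappa=N(M_{\mathcal{FG}},a)$. Then*
$$\mathbf E\,\kappa\ge\frac{\operatorname{opt}(96a)}{48},\qquad\Pr\Big[\kappa<\frac{\operatorname{opt}(96a)}{96}\Big]\le2e^{-c\operatorname{opt}(96a)}.$$

**Proof:** Take $\tau=8a$, so that $\operatorname{opt}(96a)\le3m$ by Lemma 7. We may assume $m\ge1$. The resolvent identity gives
$$U-SUS=-2\mathrm i\,R\,H^{-1/2}(M-SMS)H^{-1/2}\,SRS.$$
Here $\|H^{-1}\|\le1/(16a)$ and $N(M-SMS,2a)=2\kappa$. So $U-SUS$ has at most $2\kappa$ singular values above $1/4$. None exceeds $2$.

Let $W=\sum_{j\le m}x_jy_j^*$, where $x_j,y_j$ are the leading left and right singular vectors of $U-\Delta$. Put $\xi=\operatorname{Re}\operatorname{tr}[W^*(U-SUS)]$. This is at most the sum of the $m$ largest singular values of $U-SUS$. Also $\mathbf E[U-SUS]=U-\Delta$. Hence
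$$\xi\le4\kappa+m/4,\qquad\mathbf E\,\xi\ge m/2.$$
It follows that $\mathbf E\,\kappa\ge m/16$, which is the first claim.

For the second, write $\xi=\sum_{f,g}K_{fg}(1-S_{ff}S_{gg})$, where $K_{fg}=\operatorname{Re}(\overline{W_{fg}}U_{fg})$. By Cauchy–Schwarz, every row and column of $K$ has absolute sum at most one, so $\|K\|\le1$. Moreover $\|K\|_F^2\le\|W\|_F^2=m$. By the Hanson–Wright inequality, $\xi\ge3m/8$ with probability at least $1-2e^{-cm}$. In that case $\kappa\ge m/32$. □

We state the next lemma abstractly, because it is used twice. For a vector $y$, let $|y|_a$ be the number of entries that exceed $a$ in absolute value.

**Lemma 9** *Let $\varphi(x,a)$, for $x\in\mathbf R^n$ and $a>0$, take nonnegative integer values, be nonincreasing in $a$, and be lower semicontinuous in $x$. Suppose that $\varphi(0,a_0)=0$ for some $a_0>0$, and that*
$$|x-x'|_{a+b}\le\varphi(x,a)+\varphi(x',b),\qquad\varphi(x',a+b)\le\varphi(x,a)+|x-x'|_b$$
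*for all $x,x',a,b$. Then some $x$ satisfies $\varphi(x,8a)\le8\min_{x'}\varphi(x',a)$ for all $a>0$.*

**Proof:** Fix an integer $J$. For $0\le j\le J$, let $a_j=2^{-j}a_0$, and let $x_j$ attain $o_j=\min_x\varphi(x,a_j)$. Then $0=o_0\le o_1\le\cdots$. Group the indices according to which of the sets $\{0\},[1,2),[2,4),\dots$ contains $o_j$. Let $j(1)<j(2)<\cdots$ be the last indices of the nonempty groups.

The vector $x_{j(l+1)}-x_{j(l)}$ has at most $o_{j(l)}+o_{j(l+1)}$ entries that exceed $\frac32a_{j(l)}$ in absolute value. Set these entries to zero, call the result $y_l$, and put $x=x_{j(1)}+\sum_ly_l$.

Outside the coordinates set to zero in $y_1,\dots,y_{l-1}$, the vector $x-x_{j(l)}$ equals $\sum_{q\ge l}y_q$. The entries of this sum are at most $3a_{j(l)}$ in absolute value. Therefore, for any $j$ in the $l$-th group,
$$\varphi(x,4a_j)\le\varphi(x,4a_{j(l)})\le2\sum_{q\le l}o_{j(q)}\le8o_j.$$
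The last step sums a geometric series.

Taking $j=0$ shows that $\|x\|_\infty\le5a_0$. So these vectors have a limit point as $J\to\infty$. By semicontinuity, it satisfies $\varphi(x,4a_j)\le8o_j$ for every $j$. For $a\le a_0$, use the $j$ with $a\le a_j<2a$. For $a>a_0$, use $j=0$. □

### 4.3 The Combined Analysis

**Proof:(Of Theorem 1)** By Weyl's inequality, Lemma 9 applies to $\varphi(x,a)=N(M-\operatorname{diag}x,a)$. It gives a diagonal matrix $D$ such that $X=M-D$ satisfies
$$N(X,768a)\le8\operatorname{opt}(96a)\qquad\text{for all }a>0.\tag{4}$$
With Lemma 8, this proves the second part. The upper bound in the first part holds because $M_{\mathcal{FG}}=X_{\mathcal{FG}}$.

For the lower bound, fix an integer $r\ge1$. We first claim that, with probability at least $1-2e^{-cr}$,
$$s_{768r}(X)\le800\,s_r(M_{\mathcal{FG}}).\tag{5}$$
If the left side is positive, call it $800a$. Then (4) gives $\operatorname{opt}(96a)\ge96r$. By Lemma 8, $N(M_{\mathcal{FG}},a)\ge r$ with the stated probability, which proves (5).

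Now write $X=X'+E$, where $X'=V\Theta V^{\mathsf T}$ retains the $\min(768r,n)$ eigenvalues of largest absolute value. Then $\|E\|\le s_{768r}(X)$. Apply Lemma 5 to $V$ with $\eta=1$ and $u=r$. Except with probability $4e^{-r}$, it gives a set $B=B^{(r)}$ of size at most $Cr$. If (5) also holds, then for all $k\le r$,
$$s_k(X_{-B})\le3s_k(X'_{\mathcal{FG}})+\|E\|\le3s_k(M_{\mathcal{FG}})+4\|E\|\le3203\,s_k(M_{\mathcal{FG}}).$$

Use this for $r=r_0,2r_0,4r_0,\dots$, where $r_0=\lceil C\log\frac1\delta\rceil$. For large enough $C$, the failure probabilities sum to at most $\delta$. Let $B_k$ be the union of the sets $B^{(r)}$, up to and including the first $r\ge k$. Its size is at most $C(k+r_0)$. Deleting further coordinates cannot increase a singular value, so the theorem follows. □

**Proof:(Of Theorem 2)** Let $V$ have columns $\sqrt{w_i}(\mu_i-\bar\mu)$, so that $L=VV^{\mathsf T}$. Lemma 5, with $u=\log(4/\delta)$, gives the set $B$ and the lower bound in the first part. For the upper bound, compare eigenvalues in $L-SLS\preceq L$ to get $2s_k(L_{\mathcal{FG}})\le s_k(L)$.

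For the second part, let $x$ be a unit vector orthogonal to $\mathcal K+\mathbf R^B$. Since $L_{\mathcal{FG}}$ has rank at most $T$, we have $s_{T+1}(\widehat\Sigma_{\mathcal{FG}})\le\epsilon$. The restriction $x_{\mathcal F}$ is orthogonal to the leading left singular vectors. Hence $y=V_{\mathcal F}^{\mathsf T}x_{\mathcal F}$ satisfies
$$\|V_{\mathcal G}y\|=\|x_{\mathcal F}^{\mathsf T}L_{\mathcal{FG}}\|\le2\epsilon\|x_{\mathcal F}\|.$$
Because $x$ vanishes on $B$, (3) gives
$$\|y\|^2=x_{\mathcal F\setminus B}^{\mathsf T}V_{\mathcal F\setminus B}\,y\le\sqrt2\,\|x_{\mathcal F}\|\,\|V_{\mathcal G}y\|\le2\sqrt2\,\epsilon\,\|x_{\mathcal F}\|^2.$$
The same argument applies to $x_{\mathcal G}$. Therefore
$$\sum_iw_i\langle x,\mu_i-\bar\mu\rangle^2=\|V^{\mathsf T}x\|^2\le4\sqrt2\,\epsilon\le6\epsilon.$$
Keep the $i$-th term and maximize over $x$. □

### 4.4 Canonical Correlations

For positive definite $P$ and $Q$, let $d_a(P,Q)$ be the number of eigenvalues of $P^{-1}Q$ outside $[e^{-a},e^a]$. This is symmetric in $P$ and $Q$, and invariant under a common congruence. The number of eigenvalues above $e^a$ is the least codimension of a subspace on which $Q\preceq e^aP$, and similarly at the lower end. Intersecting subspaces gives
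$$d_{a+b}(P,P')\le d_a(P,Q)+d_b(Q,P').\tag{6}$$

**Proof:(Of Theorem 3)** Fix $a>0$. Put $\kappa=\#\{k:\operatorname{artanh}\rho_k>a\}$ and $\nu=\mathbf E\,\kappa$. In canonical coordinates, the eigenvalues of $\Sigma^{-1}S\Sigma S$ are seen to be $\big(\frac{1+\rho_k}{1-\rho_k}\big)^{\pm1}$, together with ones. So for any positive diagonal $D$, (6) and $SDS=D$ give
$$2\kappa=d_{2a}(\Sigma,S\Sigma S)\le2d_a(D,\Sigma).$$
This is the upper bound.

By (6), Lemma 9 applies to $\varphi(x,a)=d_a(e^{\operatorname{diag}x},\Sigma)$. For the lower bound, it therefore suffices to find a positive diagonal $D$, which may depend on $a$, with $d_{Ca}(D,\Sigma)\le C\nu$.

*A first scaling.* Minimize $\log\det(\Sigma+D)-\frac12\log\det D$ over positive diagonal $D$. The objective is at least $\sum_f\log\big((\lambda_{\min}(\Sigma)+D_{ff})/\sqrt{D_{ff}}\big)$, so a minimizer $D_0$ exists. Put $A=D_0^{-1/2}\Sigma D_0^{-1/2}$, which has the same canonical correlations as $\Sigma$. Stationarity says that every diagonal entry of $Y=(I+A)^{-1}$ is $1/2$.

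The matrix $SAS-e^{-2a}A$ has $\kappa$ negative eigenvalues, so $(I+SAS)-e^{-2a}(I+A)$ has at most $\kappa$. Passing to inverses, $SYS-e^{2a}Y$ has at most $\kappa$ positive eigenvalues, and each is at most one. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $4e^{2a}$. Then
$$\nu\ge\mathbf E\operatorname{tr}\big[\Pi(SYS-e^{2a}Y)\big]\ge\big(\tfrac12-\tfrac14\big)\operatorname{rank}\Pi.$$
The same argument applies to $A^{-1}$, since $(I+A^{-1})^{-1}=I-Y$. Thus $A$ has at most $4\nu$ eigenvalues above $4e^{2a}$, and at most $4\nu$ below $e^{-2a}/4$.

Put $b=96e^4a$. If $b>e^{-4}/4$, then $2a+\log4\le Ca$, and $D_0$ is the required matrix.

*Small $a$.* Suppose that $b\le e^{-4}/4$. Then $A$ has at most $4\nu$ eigenvalues above $e^4$, and at most $4\nu$ below $e^{-4}$. The first of these bounds passes to $A_{\mathcal{FF}}$ and $A_{\mathcal{GG}}$. The definition of $\rho_k$ and Weyl's inequality for products now give $N(A_{\mathcal{FG}},e^4a)\le\kappa+8\nu$.

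By Lemma 8, there is a diagonal $D'$ with $N(A-D',b)\le432\nu$. At most $436\nu$ of its entries are below $e^{-4}/2$. Replace these entries by one, and call the result $D''$. Then $N(A-D'',b)\le868\nu$ and $D''\succeq\frac12e^{-4}I$.

So all but $868\nu$ eigenvalues of $D''^{-1/2}AD''^{-1/2}$ are within $2e^4b\le1/2$ of one. Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, we obtain $d_{4e^4b}(D_0D'',\Sigma)\le868\nu$. As $4e^4b\le Ca$, the proof is complete. □
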